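# A characterization of priors neutral along a path via a bivariate sufficientness postulate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the priors for a pair of discrete lifetimes under which the predictive probability of a cell depends only on the data censored just beyond that cell, assuming full support and almost surely positive cell probabilities. Every such prior is built on an increasing lattice path, from hazards which are independent except within unit squares. Under analogous support assumptions, the corresponding postulate for the survival function, imposed on every grouping of the quadrant, characterizes the Dirichlet process.

*Key words and phrases.* Bivariate survival, censoring, exchangeability, neutral to the right process, prediction.

## 1. Introduction

Suppose that $X_1,X_2,\dots$ are exchangeable pairs of lifetimes, with values in the table
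$$\Omega=\{(i,j)\in\mathbb Z^2:\ 1\le i\le I,\ 1\le j\le J\},$$
where $I$ and $J$ may be infinite. Rows are numbered downwards and columns to the right. By de Finetti's theorem there is a random probability $p=(p_x)$ on $\Omega$ such that a sequence with $n_x$ observations in cell $x$ has probability
$$M(n)=E[p^n],\qquad p^n=\prod_x p_x^{n_x}.$$
The law of $p$ is the prior. One way to arrive at a prior is to say which features of the data a prediction may use, and then to find all the priors that comply.

**Example 1.** Johnson's postulate lets the predictive probability of a cell use only the count in that cell and the sample size. Degenerate cases aside, it leads to the Dirichlet distribution [Zabell (1982)]. For a single lifetime, Walker and Muliere (1999) let the predictive probability of $k$ use the counts at $1,\dots,k$ and the number of observations beyond $k$. They obtain the neutral to the right priors of Doksum (1974), and in their Remark 1 they ask why the two sides of $k$ should be treated differently. One answer is that these statistics are what a study closed at time $k$ would have recorded.

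That answer makes sense for pairs of lifetimes too. Order $\Omega$ coordinatewise, put $x^+=x+(1,1)$, and call the coordinatewise minimum $X\wedge c$ the observation *censored at* $c$. We study the postulate that, for all $N$ and $x$,
$$P(X_{N+1}=x\mid X_1,\dots,X_N)\ \text{ is a function of }\ X_1\wedge x^+,\dots,X_N\wedge x^+ .\tag{1}$$

The postulate treats the two lifetimes alike and says nothing about how their time scales interleave. We show that a prior with full support and positive cell probabilities must nevertheless choose an interleaving. There is an increasing path along which the two lifetimes are followed until one of them ends, after which the other is followed alone. The resulting hazards fall into independent groups of at most three. Conversely, every prior of this form satisfies (1). We also find exactly which sets of censoring points allow (1) to be preserved under updating of a prior with these support properties.

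Several multivariate versions of neutrality to the right are known. Balan (2004) gives a set-indexed definition, James (2006) attaches marks to a univariate process, and Brück (2025) randomizes an exponent measure. Ghosh, Hjort, Messan and Ramamoorthi (2006) build a bivariate beta process from the first failure time and the remaining lifetime. Their discrete prior belongs to our class, with the path following the diagonal. These works start from a construction or an independence property, and do not classify predictive rules. Sufficientness postulates for other families are treated by Bacallado, Battiston, Favaro and Trippa (2017) and surveyed by Fortini and Petrone (2024).

The closest results in method are the characterizations of the Dirichlet law by Geiger and Heckerman (1997), Bobecka and Wesołowski (2007) and Sakowicz and Wesołowski (2014). They assume independence relative to given partitions, whereas here the partitions have to be found. We follow the last two papers in expressing independence through moments.

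**Definition 1.** A prior is *regular* if $p_x>0$ a.s. for every $x$ and its support, in the $\ell_1$ topology, consists of all probabilities on $\Omega$. We say that $p$ is *neutral for a partition* if the vector of block masses is independent of the family of conditional distributions on the blocks.

Write $Q_m=\{x\in\Omega:x\ge m\}$. A *path* $\Gamma$ starts at $(1,1)$ and moves one cell down or one cell to the right, for as long as a move is possible. A step from $m$ to $m'$ *sheds* the set $Q_m\setminus Q_{m'}$. This is part of a row if the step is downward and part of a column otherwise. The *hazard of the step* is
$$p(Q_m\setminus Q_{m'})/p(Q_m).$$
If $s=(i,j)$ and $s^+\in\Omega$, the *square* $s$ is the unit square with opposite corners $s$ and $s^+$. The cell $s$ is shed by exactly one step. The *hazard of the square* is
$$\frac{p_{ij}}{\sum_{l\ge j}p_{il}}\quad\text{if that step is downward},\qquad \frac{p_{ij}}{\sum_{l\ge i}p_{lj}}\quad\text{otherwise}.$$
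Each $p_x$ is a finite product of hazards and their complements.

**Definition 2.** Attach each step of $\Gamma$ to at most one square of which it is a side. The hazard of a square, with those of the steps attached to it, forms a *group*. The hazard of an unattached step is a group by itself. A prior is *neutral along* $\Gamma$ if, for some choice of attachments, the groups are independent.

A table with one row has one path and no squares, so Definition 2 then reduces to neutrality to the right. The result we extend is the following.

**Theorem 1** [Walker and Muliere (1999), Theorem 2]. *When $I=1$, an exchangeable sequence satisfies (1) if and only if its prior is neutral to the right.*

Section 2 proves the extension to all tables and the result on censoring. Section 3 considers the postulate for the survival function and for grouped observations on $(0,\infty)^2$.

## 2. Result in the discrete case

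Throughout this section $p_x>0$ a.s. for all $x$. Write $n(B)$ for the count in $B$, $|n|$ for the sample size, and $n+x$ for the array with one more observation at $x$. Let $f_n(B)=E[p(B)p^n]/M(n)$ be the predictive probability. By exchangeability,
$$K_n(x,y):=\frac{f_{n+y}(x)}{f_n(x)}=\frac{f_{n+x}(y)}{f_n(y)}.\tag{2}$$
Postulate (1) says that $f_n(x)$ is unchanged when an observation is moved from $y$ to $y'$ with $y\wedge x^+=y'\wedge x^+$.

The first lemma is a standard restatement of neutrality.

**Lemma 1.** *The vector $p$ is neutral for a partition if and only if the predictive probability of every block depends only on the block counts. These probabilities are then the predictive probabilities of the vector of block masses.*

**Proof.** Write $p^n=P^{\bar n}R^n$, where $P$ holds the block masses, $\bar n$ the block counts and $R$ the conditional probabilities. If $P$ and $R$ are independent, both assertions follow at once.

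Conversely, let $k$ be an array of block counts. The ratio $E[P^kp^n]/M(n)$ is the predictive probability of a given sequence of blocks, so it depends on $n$ only through $\bar n$. Averaging over samples with the same sequence of blocks shows that it equals $E[P^{k+\bar n}]/E[P^{\bar n}]$. Since $k$ is arbitrary, $E[R^n\mid P]=M(n)/E[P^{\bar n}]$, a constant. ∎

Let $r_s=r_s(n)$ be the $2\times2$ *risk table* at $s$. It classifies the observations $x\in Q_s$ by whether $x_1=s_1$ and whether $x_2=s_2$. The next proof applies to $M$ the telescoping that Dabrowska (1988) applies to a survival function.

**Lemma 2.** *Postulate (1) holds if and only if there are positive functions $G_s$, with $G_s(0)=1$, such that*
$$M(n)=\prod_{s\in\Omega}G_s(r_s).\tag{3}$$

**Proof.** An observation at $x$ changes $r_s$ only for $s\le x$, and these tables are determined by the data censored at $x^+$. So (3) implies (1).

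Assume (1). Let $M_{ij}$ be $M$ evaluated at the restriction of $n$ to $Q_{(i,j)}$, and put
$$G_{ij}=\frac{M_{ij}\,M_{i+1,j+1}}{M_{i+1,j}\,M_{i,j+1}}.$$
The product of all the $G_{ij}$ is $M(n)$. Both $M_{ij}/M_{i+1,j}$ and $M_{i,j+1}/M_{i+1,j+1}$ are products of predictive probabilities of cells in row $i$. Hence $G_{ij}$ is unchanged by a move within a column between cells below row $i$. By symmetry it is unchanged by a move within a row between cells to the right of column $j$. These moves connect all arrays on $Q_{(i,j)}$ with the same risk table. ∎

Call $g(n)$ a *moment function* if it is a polynomial in finitely many functions $n\mapsto E[Zp^n]$ with $Z$ bounded. A difference such as $f_{n+x}(B)-f_{n+x'}(B)$ becomes a moment function when its positive denominators are cleared. We need two elementary properties of such functions.

**Lemma 3.** *Let $g$ and $g'$ be moment functions, neither identically zero.*

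(i) *Neither $gg'$ nor $n\mapsto g(n+x)$ is identically zero.*

(ii) *For every sufficiently large finite $S\subset\Omega$ there are arrays $n_k$ with support $S$ such that $g(n_k)\neq0$, $|n_k|\to\infty$, and $n_k/|n_k|$ tends to the uniform distribution $\pi_S$ on $S$.*

**Proof.** For $n$ supported in a finite set $S$ we have $g(n)=\int t^n\,\nu(dt)$, where $\nu$ is a finite signed measure on $(0,1]^S$. Indeed, products of moment sequences correspond to multiplicative convolutions. The measure $\nu$ is determined by its moments and is nonzero for large $S$. Multiplying it by a monomial leaves it nonzero, which proves the assertion about $g(n+x)$.

The transform $\int t^z\,\nu(dt)$ is therefore a nonzero analytic function on the connected set where all $\operatorname{Re}z_x>0$. A product of two such functions is nonzero, so the measure of $gg'$ is nonzero. This proves (i).

For (ii), the arrays $v_x=k1_S+\delta_x$, $x\in S$, are linearly independent, so $t\mapsto(t^{v_x})_{x\in S}$ is a homeomorphism onto its image. The image of $\nu$ is thus nonzero, and has a nonzero moment with all exponents $l_x\ge1$. Take $n_k=\sum_xl_xv_x$. ∎

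We also use the familiar concentration of the posterior [compare Freedman (1963)]. If the prior is regular, and $n_k$ and $\pi$ have the same finite support, then
$$|n_k|\to\infty,\quad n_k/|n_k|\to\pi\quad\Longrightarrow\quad f_{n_k}\to\pi\ \text{ in }\ell_1.\tag{4}$$
To see this, note that $(p^{n_k})^{1/|n_k|}$ converges uniformly to $p^\pi$. Outside any neighbourhood of $\pi$, this limit is bounded away from its maximum, while every neighbourhood of $\pi$ has positive prior mass.

The next two lemmas each force a choice on the prior. Lemma 4 will decide the attachments, and Lemma 5 will let us construct the path.

**Lemma 4.** *Let a countable set of cells be divided into nonempty sets $U,D_1,D_2$, and put $D=D_1\cup D_2$. Suppose that, for $y\in U$, $f_n(y)$ depends on the counts in $D$ only through $n(D_1)$ and $n(D_2)$. Then $p$ is neutral for at least one of the two partitions*
$$\{\text{the cells of }U,\ D\},\qquad\{\text{the cells of }U,\ D_1,\ D_2\}.$$

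**Proof.** Suppose that $p$ is not neutral for the second. By Lemma 1 there are $x,x'$ in the same $D_l$ such that $f_{n+x}(D_1)-f_{n+x'}(D_1)$ is not identically zero. Take $y\in U$, $z_1\in D_1$ and $z_2\in D_2$. By (2),
$$f_n(y)f_{n+y}(D)=f_n(D_1)f_{n+z_1}(y)+f_n(D_2)f_{n+z_2}(y).$$
Write this at $n+x$ and at $n+x'$, and subtract. The predictive probabilities of $y$, of $U$ and hence of $D$ do not distinguish $x$ from $x'$. So, for all $n$,
$$\{f_{n+x}(D_1)-f_{n+x'}(D_1)\}\,\{f_{n+x+z_1}(y)-f_{n+x+z_2}(y)\}=0.$$
Lemma 3(i) gives $f_{n+z_1}(y)=f_{n+z_2}(y)$ for all $n$. By Lemma 1, $p$ is neutral for the first partition. ∎

**Lemma 5.** *Let $I,J\ge2$ and $Q=Q_{(2,2)}$, and let the prior be regular and satisfy (1). Then either $K_n(\cdot,y)$ is constant on $Q$ for all $n$ and all $y$ in the first row, or it is constant on $Q$ for all $n$ and all $y$ in the first column.*

**Proof.** Suppose not. Then there are $y$ in the first row and $z$ in the first column such that each of
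$$a_n=K_n(\cdot,y),\qquad b_n=K_n(\cdot,z)$$
is nonconstant on $Q$ for some $n$. By (1) and (2), for $x\in Q$ the value $a_n(x)$ depends only on $\min(x_2,y_2+1)$, and $b_n(x)$ only on $\min(x_1,z_1+1)$.

By (3), $f_n(z)$ is a product of functions of the risk tables in the first column. Of these tables, an observation at $y$ changes only $r_{(1,1)}$, which all cells of $Q$ affect alike. Hence $b_{n+y}=c_nb_n$ on $Q$, where $c_n>0$ depends only on $r_{(1,1)}$. The sums $\sum_{x\in Q}f_n(x)\chi(x)$, for $\chi=1,\ a_n,\ b_n,\ a_nb_n$, are therefore
$$f_n(Q),\qquad f_{n+y}(Q),\qquad f_{n+z}(Q),\qquad f_{n+y+z}(Q)/c_n .$$

Let $n'$ differ from $n$ only inside $Q$ and have the same row and column totals. By (1), this change does not affect the predictive probability of any cell outside $Q$, whatever observations are added. So it affects none of the four sums, and $a_{n'}=a_n$ and $b_{n'}=b_n$. It follows that, for all constants $\alpha$ and $\beta$,
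$$\sum_{x\in Q}\{f_{n'}(x)-f_n(x)\}\,\{a_n(x)-\alpha\}\,\{b_n(x)-\beta\}=0.\tag{5}$$

Let $S$ be a large finite rectangle, such that all the values of $a_n$ and $b_n$ on $Q$ are taken on $S\cap Q$. Lemma 3 provides arrays $n_k$, with $|n_k|\to\infty$ and $n_k/|n_k|\to\pi_S$, at which both functions are nonconstant. Subtract from each function its value at $(2,2)$, and scale it to have supremum norm one on $Q$. Along a subsequence, we obtain limits $a^*(j)$ and $b^*(i)$ of norm one, with $a^*(2)=b^*(2)=0$.

Choose $(i,j)\in S\cap Q$ with $a^*(j)b^*(i)\ne0$, and put
$$w=\delta_{(i,j)}+\delta_{(2,2)}-\delta_{(i,2)}-\delta_{(2,j)},\qquad n_k'=n_k+\lfloor\varepsilon|n_k|\rfloor w,\qquad\varepsilon=\frac1{2|S|}.$$
By (4), $f_{n'_k}-f_{n_k}\to\varepsilon w$. Then (5) gives $\varepsilon a^*(j)b^*(i)=0$, a contradiction. ∎

**Theorem 2.** *A regular prior on a finite or infinite table satisfies (1) if and only if it is neutral along some path.*

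**Proof.** Let the prior be neutral along a path. The likelihood $p^n$ is a product of terms $\theta^a(1-\theta)^b$, one for each hazard $\theta$. For the square $s$, and for each of its four sides, the exponents are functions of $r_s$. For an unattached step from $m$ they are functions of $r_m$. Independence of the groups gives (3), and hence (1).

For the converse, give the square $s$ the level $s_1+s_2$, and a step from $m$ the level $m_1+m_2$. We prove the following by induction on $k$, for all tables at once.

$(H_k)$ *For every regular prior satisfying (1), there are a path and attachments for which the groups are independent once all hazards of level greater than $k$ are deleted. If $I\ge2$ and $p$ is neutral for the partition into the first row and the rest, the path can be chosen to start downwards. If $J\ge2$ and $p$ is neutral for the partition into the first column and the rest, it can be chosen to start to the right.*

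This is enough. The paths with attachments form a compact set in the product topology. Those which give independence up to level $k$ form a decreasing sequence of nonempty closed subsets, so there is one which does so for every $k$.

The statement $(H_1)$ is trivial, and Theorem 1 covers tables with one row or one column. Let $k\ge2$ and $I,J\ge2$. Since $(H_k)$ is symmetric in rows and columns, we may assume the first alternative of Lemma 5. Use the notation
$$o=(1,1),\qquad T_j=\{(1,l):l\ge j\},\qquad C=\{(i,1):i\ge2\},$$
$$U=T_1,\qquad T=T_2,\qquad D=C\cup Q,$$
and let $h_j=p_{1j}/p(T_j)$ for $j<J$. For $y\in U$, postulate (1) and Lemma 5 show that $f_n(y)$ depends on the counts in $D$ only through $n(C)$ and $n(Q)$. We draw three consequences.

*First, $q=p(\cdot\mid D)$ is regular and satisfies (1).* Regularity is inherited from $p$. For arrays $u$ on $U$ and $d$ on $D$, the ratio $M(u+d)/M(d)$ depends only on $u$, $d(C)$ and $d(Q)$. Expanding $\{1-p(U)\}^{-|d|}$ as a power series with nonnegative coefficients, we find
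$$E[q^d]=E\big[p^d\{1-p(U)\}^{-|d|}\big]=A\big(d(C),d(Q)\big)\,M(d)$$
for a positive function $A$. For every $x\in D$, the data censored at $x^+$ determine $d(C)$ and $d(Q)$. So $q$ satisfies (1), and $(H_{k-1})$ applies to it with its rows renumbered.

*Second, $h_3,h_4,\dots$ are independent of each other and of the cell probabilities outside $T_3$.* Let $j\ge3$ and $x\notin T_j$. We claim that $K_n(x,y)$ is the same for all $y\in T_j$. If $x_2<j$, this is (1). Otherwise $x\in Q$, so $K_n(x,y)=K_n((2,2),y)$ and the previous case applies. By Lemma 1, $p(\cdot\mid T_j)$ is independent of the cell probabilities outside $T_j$. Taking $j=3,4,\dots$ proves the assertion. In every case below, each $h_j$ with $j\ge3$ will be a group by itself, and all other hazards will be functions of the cell probabilities outside $T_3$.

*Third,* by Lemma 4 at least one of the following holds:

(A) $p$ is neutral for $\{\text{the cells of }U,\ D\}$;

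(B) $p$ is neutral for $\{\text{the cells of }U,\ C,\ Q\}$.

Suppose (A). Then $K_n(\cdot,y)$ is constant on $D$ for $y\in U$. The argument for the second consequence now works for $j=2$, with $(2,1)$ in place of $(2,2)$, so $h_2$ is also independent of the remaining hazards. Step down from $o$ and then follow the path for $q$, keeping its attachments. Attach the first step to the square $o$, giving the group $(p(U),h_1)$. This group is independent of $q$ by (A). We have a suitable path starting downwards.

Suppose (B). Then $q$ is neutral for $\{C,Q\}$, so we can choose for it a path $\Gamma'$ whose first step leads from $(2,1)$ to $(2,2)$. Our path will reach $(2,2)$ in two steps and then follow $\Gamma'$, keeping the later attachments. It inherits all the hazards of $\Gamma'$ except that of its first step. The inherited hazards are functions of $p(\cdot\mid C)$ and $p(\cdot\mid Q)$. By (B), they are jointly independent of
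$$P=\big((p_y)_{y\in U},\ p(C),\ p(Q)\big).$$
The remaining hazards are functions of $P$. By (1) and Lemma 1, the predictive probabilities of $o$ and $C$ under $P$ are unaffected by moves within $T$. Apply Lemma 4 to $P$, with the three sets $\{o,C\}$, $T$ and $\{Q\}$. There are two cases.

(B1) $P$ is neutral for $\{o,C,T,Q\}$. Go from $o$ to $(2,2)$ in either of the two ways, and attach both steps to the square $o$. The resulting group is a function of the four block masses, and $h_2$ is independent of it.

(B2) Case (B1) fails, so that $J\ge3$, and $P$ is neutral for $\{o,C,T\cup Q\}$. Go through $(1,2)$. Attach the first step to the square $o$ and the second to the square $(1,2)$. The first group is a function of $(p_o,p(C))$. The second is $(p(T)/p(T\cup Q),\,h_2)$, which is independent of the first.

Thus (B) always gives a suitable path starting to the right, and (B1) also gives one starting downwards.

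It remains to check the assertions about the first step. Suppose that $p$ is neutral for the first column and the rest. Then
$$f_n(C)=f_n(\{o\}\cup C)-f_n(o)$$
is unaffected by moves within $C$ or within $Q$. So (B) holds by Lemma 1, and the path can start to the right.

Suppose that $p$ is neutral for the first row and the rest. Under (A) there is nothing to prove. Under (B), $f_n(T)=f_n(U)-f_n(o)$ is unaffected by moves within $T$. So (B1) holds by Lemma 1, and the path can start downwards. This proves $(H_k)$. ∎

The theorem also gives the posterior. On a finite table the hazards of a path range freely over $(0,1)^{IJ-1}$, so each group $g$ can be given any law $\mu_g$ on its open cube. After sampling, the groups remain independent, with laws proportional to
$$\prod_{\theta\in g}\theta^{a_\theta}(1-\theta)^{b_\theta}\ d\mu_g .$$
Here $a_\theta$ is the count in the numerator event of $\theta$, and $a_\theta+b_\theta$ is the count in its denominator event. Every predictive probability is thus a product of ratios of integrals of dimension at most three.

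**Remark 1.** Full support cannot be dropped. Let $3\le I,J<\infty$ and $p_{ij}=\xi_i\eta_j$, where $\xi$ and $\eta$ are independent Dirichlet vectors. Then (1) holds. Along any path, however, the square $(2,2)$ has the same nondegenerate hazard as the square $(1,2)$ or the square $(2,1)$.

Neutral to the right priors are closed under arbitrary right censoring [Ferguson and Phadia (1979)]. The next result shows how much of this property survives in the plane.

**Corollary 1.** *For $\mathcal C\subset\Omega$ the following are equivalent.*

(a) *There is a regular prior which satisfies (1), and whose posterior satisfies (1) whenever each observation is either exact or censored at a point of $\mathcal C$.*

(b) *Any two incomparable points of $\mathcal C$ are opposite corners of a unit square.*

**Proof.** Assume (b). No point lies in two incomparable pairs, since its two partners would violate (b). So if a pair spans the square $s$, every other point of $\mathcal C$ is at most $s$ or at least $s^+$. Replacing each pair by its $s$ and $s^+$ gives a chain. Take a path through this chain, with independent uniform hazards. Attach to each of these squares the two steps which go round it.

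If $c$ is on the path, an event $\{X\wedge c=y\}$ is a cell, the set $Q_c$, or a terminal part of a shed set. Its probability is a product of hazards and their complements. If $c\in\mathcal C$ is off the path, take the path round its square the other way. This only reparametrizes the group of that square. In all cases the likelihood factorizes over the groups, so the posterior is neutral along the path. It is equivalent to the prior, hence regular, and Theorem 2 gives (a).

If (b) fails, then up to symmetry $\mathcal C$ contains $c=(i,j')$ and $c'=(i',j)$ with $i<i'$ and $j'\ge j+2$. Take any regular prior. Let $\mu_k$ be its posterior given $k$ observations known only to lie in $Q_c$, and $k$ known only to lie in $Q_{c'}$. Now add $k$ exact observations at each of $c$, $c'$ and $z$, where $z$ is either $(i',j+1)$ or $(i',j')$. If $\mu_k$ satisfies (1), the predictive probability of $c'$ is the same for both choices of $z$.

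The total likelihood is $L^k$, where $L=p_cp_{c'}p_z\,p(Q_c)\,p(Q_{c'})$. The function $\log L$ is concave, and strictly so in $p_{c'}$. The first-order conditions show that, for the two choices of $z$, it is maximized at
$$(p_c,p_{c'},p_z)=\Big(\frac25,\frac3{10},\frac3{10}\Big)\quad\text{and}\quad\Big(\frac{5-\sqrt5}{10},\frac{5-\sqrt5}{10},\frac1{\sqrt5}\Big).$$
By the argument for (4), the two predictive probabilities of $c'$ tend to $3/10$ and $(5-\sqrt5)/10$. So $\mu_k$ violates (1) for large $k$. ∎

## 3. Result in the continuous case

In continuous time it is natural to predict the survival function. On a table the corresponding postulate is that, for all $N$ and $v\in\Omega$,
$$P(X_{N+1}\ge v\mid X_1,\dots,X_N)\ \text{ is a function of }\ X_1\wedge v,\dots,X_N\wedge v.\tag{6}$$
By inclusion–exclusion, (6) implies (1). For one lifetime they are equivalent, but for two lifetimes (6) is much stronger. Call $v$ *inner* if $v^+\in\Omega$.

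**Lemma 6.** *Let $I,J\ge3$, and let the prior be regular and satisfy (6). There are positive constants $\alpha$ and $\alpha_v$ such that, for every inner $v$,*
$$f_n(Q_v)=\frac{\alpha_v+n(Q_v)}{\alpha+|n|}.$$

**Proof.** Let $y$ lie in row $i-1$, where $i<I$. We first show that $a_n=K_n(\cdot,y)$ is constant on the rows $l\ge i$. By (1), its value there depends only on the column, and is the same for all columns beyond $y_2$. It is also unaffected by moves within a column between these rows.

Let $R_l$ be row $l$. By (6), $f_n(R_l)$ depends only on the row numbers of the observations, truncated at $l+1$. Exchangeability gives
$$f_n(R_{i-1})f_{n+y}(R_l)=f_n(R_l)f_{n+x}(R_{i-1}),\qquad x\in R_l,$$
and the last factor is the same for all $l\ge i$. Therefore
$$\sum_{x\in R_i}a_n(x)\frac{f_n(x)}{f_n(R_i)}=\sum_{x\in R_{i+1}}a_n(x)\frac{f_n(x)}{f_n(R_{i+1})}.\tag{7}$$

Suppose that some $a_n$ is nonconstant on these rows. Choose $S$, $n_k$ and a normalized limit $a^*$ as in Lemma 5, now with $S$ meeting row $i+1$, $a^*(1)=0$ and $a^*(j)\neq0$. Form $n_k'$ using
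$$w=\delta_{(i,j)}+\delta_{(i+1,1)}-\delta_{(i,1)}-\delta_{(i+1,j)}.$$
Then $a_{n_k'}=a_{n_k}$. By (4), equation (7) at $n_k'$ gives $a^*(j)=0$ in the limit, a contradiction.

The same holds for columns. So, for inner $m$, observations outside $Q_m$ do not affect $f_n(\cdot\mid Q_m)$. Together with (6), this shows that for a step from an inner $m$ to $m'$,
$$f_n(Q_{m'})=f_n(Q_m)\,\lambda_{mm'}\big(n(Q_m),n(Q_{m'})\big).\tag{8}$$

Let $v\ge(2,2)$ be inner. Iterating (8) down the first column and then across to $v$ shows that $f_n(Q_v)$ is unaffected by moves within $Q_v$ or within a row above $v$. Going across and then down shows that it is unaffected by moves within a column to the left of $v$. These moves connect the complement of $Q_v$, so
$$f_n(Q_v)=\sigma_v\big(|n|,n(Q_v)\big).\tag{9}$$

For inner $v=(i,1)$ with $i\ge2$, postulate (6) lets us move all observations along their rows to the first column. Then (8), with $m'=(i,2)$, gives
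$$f_n(Q_v)=\sigma_{m'}(|n|,0)\big/\lambda_{vm'}\big(n(Q_v),0\big).$$
The same applies in the first row, so (9) holds for every inner $v$.

Put $\psi(N)=1/\sigma_{(2,2)}(N,0)$. The last display shows that
$$\sigma_v(N,Y)=\phi_v(Y)/\psi(N)$$
for $v=(2,1)$, and likewise for $v=(1,2)$. This extends to every inner $v\ne(1,1)$: place $Y$ observations at $v$ and the others at $(1,1)$, and iterate (8).

Finally, the indicators of $Q_v$ are exchangeable. As in equation (5) of Walker and Muliere (1999),
$$\sigma_v(N,Y)\{1-\sigma_v(N+1,Y+1)\}=\{1-\sigma_v(N,Y)\}\,\sigma_v(N+1,Y).$$
This reduces to
$$\phi_v(Y+1)-\phi_v(Y)=\psi(N+1)-\psi(N),\qquad 0\le Y\le N.$$
So $\psi$ and all the $\phi_v$ are affine with a common slope. The slope is nonnegative because $\psi>0$, and nonzero because $p(Q_v)$ has positive variance. Dividing by it proves the lemma, with $\alpha_{(1,1)}=\alpha$. ∎

By inclusion–exclusion, the lemma says that for inner $v$ the sequence $X_k\wedge v$ follows Pólya's urn rule, and so has a Dirichlet prior. In particular, when $I=J=\infty$, a regular prior satisfying (6) is a Dirichlet process.

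A *grid* on $(0,\infty)^2$ is obtained by cutting each axis into finitely many nondegenerate intervals. Recording only the cell of each observation gives an exchangeable sequence on a table.

**Theorem 3.** *Let $F$ be a random probability on $(0,\infty)^2$ which has full weak support and almost surely charges every nonempty open rectangle. The grouped observations satisfy (6) for every grid if and only if $F$ is a Dirichlet process.*

**Proof.** A Dirichlet process clearly satisfies (6) on every grid.

For the converse, each grid carries a regular prior. Indeed, any vector of cell masses is attained by a measure concentrated in the interiors of the cells, and the cell masses are weakly continuous at that measure.

Take a grid with at least two rows and two columns, and split the last interval on each axis. Lemma 6 applies to the finer grid. It shows that the masses of the original cells are Dirichlet with parameter $\alpha F_0$, where $F_0=EF$. The constant $\alpha$ is the same for any two grids, by comparison with a common refinement. These distributions determine the law of $F$. ∎

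**Remark 2.** Postulate (1) cannot replace (6) in Theorem 3. Take a Dirichlet process whose parameter $\gamma$ is a product measure with full support. Update it by one observation known only to lie in $H=(s,\infty)\times(t,\infty)$, where $s,t>0$. The new law is equivalent to the old one. On any grid, $M(n)$ is multiplied by a constant times
$$\frac{\sum_xw_x\{\gamma(x)+n_x\}}{\gamma((0,\infty)^2)+|n|},\qquad w_x=\frac{\gamma(x\cap H)}{\gamma(x)}.$$
Since $\gamma$ is a product, the numerator depends only on the risk table at the smallest cell meeting $H$. The denominator depends only on $r_{(1,1)}$. So (1) holds on every grid, by Lemma 2. The new law is not a Dirichlet process, because $F(H)$ is beta$(\gamma(H)+1,\gamma(H^c))$ while $F(\cdot\mid H)$ is Dirichlet with total mass $\gamma(H)$.

We have not classified the solutions of (1) in continuous time, or for three or more lifetimes.
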